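\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\set}{\mathcal}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Achievability without Rate Splitting for Cooperative Relay Broadcast Channels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Wu's inner bound for two-receiver discrete memoryless partially cooperative relay broadcast channels with rate-limited feedback. Each satellite codeword is attached to a randomly chosen cloud centre. The three sum-rate bounds then merge into a single condition, under which the transmitter finds a matching pair of satellites in a common cloud. No message is split and no Fourier--Motzkin elimination is needed. The same argument gives Wu's compress-forward bound for the fully cooperative channel. Both bounds are proved under the weaker, Wyner--Ziv form of the feedback constraints.
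\end{abstract}

\section{Introduction}
In a cooperative relay broadcast channel (RBC), a transmitter serves two receivers, and one or both of them also act as relays. Liang and Veeravalli \cite{LV} studied this model. Liang and Kramer \cite{LK} obtained an inner bound with five inequalities from Marton's coding \cite{Marton} and partial decode-forward \cite{CEG}. Feedback was exploited by Gabbai and Bross \cite{GB} for relay channels and by Wu and Wigger \cite{WW} for broadcast channels. Wu \cite{Wu} combined relaying with rate-limited feedback, and his first theorem extends the Liang--Kramer region.

The proofs in \cite{LK,Wu} move parts of the private messages into the common layer, collect constraints on several auxiliary rates, and remove these rates by Fourier--Motzkin elimination. The one-shot proof of the broadcast special case in \cite{LCV} also splits the messages. General coding theorems for networks are available as well \cite{LeeChung,LiuLi}, but we do not rely on them.

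In this paper we prove Wu's theorem directly. Each receiver is given as many satellite codewords as it can decode. These are scattered at random over a set of clouds, just large enough that no cloud is overcrowded. The decoding conditions then hold by construction. What remains is a birthday problem at the transmitter, which needs two matching satellites that fell into the same cloud. The condition for this is exactly the conjunction of Wu's three sum-rate bounds.

We keep Wu's block-Markov architecture, in which the transmitter learns the relay's description through feedback and the destination decodes backward. The Wyner--Ziv form of the feedback comes from \cite{WW}. Choosing codewords with likelihood weights is due to Yassaee, Aref and Gohari \cite{YAG} and to Song, Cuff and Poor \cite{SCP}, and the comparison with an idealized experiment follows \cite{SCP}. Lemma~\ref{lem:select} is a variant of their results, proved by the weighted second-moment method of Liu, Yassaee and Verd\'u \cite{LYV}, which refines \cite{EGM}. Our contribution is the random attachment of satellites and the choice of sizes that goes with it. It is related in spirit to random-binning proofs \cite{OSRB} and to Muramatsu's interference channel codes without rate splitting \cite{Mur}.

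Section~\ref{sec:model} gives the model and Section~\ref{sec:results} the results. Section~\ref{sec:compare} compares the argument with that of \cite{Wu}. The proofs are in Sections~\ref{sec:partial} and~\ref{sec:full}, and Section~\ref{sec:conclusion} concludes.

Notations: All alphabets are finite and logarithms are binary. We write $[N]=\{1,\dots,N\}$, and $P^n$ for the $n$-fold product of a pmf or conditional pmf $P$. Bold letters are words of length $n$. A tuple of words is \emph{typical} for $P$ if its empirical pmf $\pi$ satisfies $|\pi-P|\le\varepsilon P$ pointwise \cite{EGK}. For $k\in\{1,2\}$ we put $\bar k=3-k$.

\section{System model}\label{sec:model}
The channel is memoryless with law $P_{Y_1Y_2|XX_1X_2}$. The transmitter has input $X$, and Receiver $k$ has input $X_k$ and output $Y_k$. There are three independent uniform messages, of rates $R_0,R_1,R_2$. Receiver $k$ must recover messages $0$ and $k$.

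After each channel use, Receiver $k$ sends the transmitter a noiseless feedback symbol computed from its outputs so far. The feedback alphabets may vary with time. Over $N$ channel uses, the product of their sizes is at most $2^{NR_{\mathrm{fb},k}}$. Each input $X_k$ is a function of Receiver $k$'s earlier outputs, and each input $X$ is a function of the messages and the earlier feedback.

The capacity region is the closure of the set of rate triples attainable with average error probability tending to zero. The channel just described is \emph{fully} cooperative. In the \emph{partially} cooperative channel, Receiver 2 has no input and sends no feedback.

\section{Main Results}\label{sec:results}
Given numbers $A_1,A_2,a_1,a_2,J$, consider the nonnegative triples $(R_0,R_1,R_2)$ with
\begin{subequations}\label{eq:region}
\begin{align}
R_0+R_1&\le A_1,\\
R_0+R_2&\le A_2,\\
R_0+R_1+R_2&\le a_1+A_2-J,\label{eq:s1}\\
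R_0+R_1+R_2&\le A_1+a_2-J,\\
2R_0+R_1+R_2&\le A_1+A_2-J.\label{eq:s3}
\end{align}
\end{subequations}

\begin{Theorem}\label{thm:partial}
For the partially cooperative RBC, fix a pmf $P_{U_0U_1U_2X_1}P_{\hat Y_1|U_0X_1Y_1}$ and a function $X=f(U_0,U_1,U_2)$ such that
\begin{equation}\label{eq:fb}
F:=I(\hat Y_1;Y_1|U_0,X_1,Y_2)\le R_{\mathrm{fb},1}.
\end{equation}
Then the capacity region contains the region \eqref{eq:region} with
\begin{align*}
A_1&=I(U_0,U_1;Y_1|X_1),\\
A_2&=I(U_0,U_2,X_1;Y_2)-I(\hat Y_1;Y_1|U_0,U_2,X_1,Y_2),\\
a_1&=I(U_1;Y_1|U_0,X_1),\\
a_2&=I(U_2;\hat Y_1,Y_2|U_0,X_1),\\
J&=I(U_1;U_2|U_0,X_1).
\end{align*}
\end{Theorem}
\begin{IEEEproof}
See Section~\ref{sec:partial}.
\end{IEEEproof}

\begin{Remark}
Put $G:=I(\hat Y_1;Y_2|U_0,X_1)$. The Markov chain $\hat Y_1-(U_0,X_1,Y_1)-(U_2,Y_2)$ and the chain rule give
\begin{align}
F+G&=I(\hat Y_1;Y_1|U_0,X_1)\label{eq:FG}\\
&=I(\hat Y_1;U_2,Y_2|U_0,X_1)\nonumber\\
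&\qquad+I(\hat Y_1;Y_1|U_0,U_2,X_1,Y_2).\label{eq:FG2}
\end{align}
Theorem 1 of \cite{Wu} asserts the same region under the condition $F+G\le R_{\mathrm{fb},1}$, so it follows from Theorem~\ref{thm:partial}. The relaxation to \eqref{eq:fb} is announced in \cite[Remark 1]{Wu}.
\end{Remark}

\begin{Theorem}\label{thm:full}
For the fully cooperative RBC, fix a pmf $P_{X_1}P_{X_2}P_{U_0U_1U_2|X_1X_2}P_{\hat Y_1|X_1Y_1}P_{\hat Y_2|X_2Y_2}$ and a function $X=f(U_0,U_1,U_2)$ such that, for $k\in\{1,2\}$,
\[
F_k:=I(\hat Y_k;Y_k|X_1,X_2,Y_{\bar k})\le R_{\mathrm{fb},k}.
\]
Let $E_k=I(U_0,U_k;\hat Y_{\bar k},Y_k|X_1,X_2)$. Then the capacity region contains the region \eqref{eq:region} with
\begin{align*}
A_k&=E_k+\min\{0,\ I(X_{\bar k};Y_k|X_k)-F_{\bar k}\},\\
a_k&=I(U_k;\hat Y_{\bar k},Y_k|U_0,X_1,X_2),\\
J&=I(U_1;U_2|U_0,X_1,X_2).
\end{align*}
\end{Theorem}
\begin{IEEEproof}
See Section~\ref{sec:full}.
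\end{IEEEproof}

\begin{Remark}
With $G_k:=I(\hat Y_k;X_{\bar k},Y_{\bar k}|X_k)$, we have $F_k+G_k=I(\hat Y_k;Y_k|X_k)$ in the same way. Hence Theorem~\ref{thm:full} contains \cite[Theorem 2]{Wu}, which assumes $F_k+G_k\le R_{\mathrm{fb},k}$.
\end{Remark}

\begin{Remark}
We do not treat the hybrid variant \cite[Theorem 3]{Wu}, whose inequality (7f) appears to be misprinted. Take no relaying and no feedback, let $Y_1=X$ be a bit, and let $Y_2$ be $X$ erased with probability $1/2$. With $U_0=X$ uniform and all other auxiliaries constant, the printed region contains $(0,\frac12,\frac12)$. The capacity region of this degraded channel satisfies $R_1+2R_2\le1$.
\end{Remark}

\section{Comparison with the earlier proof}\label{sec:compare}
The proof of Theorem 1 in \cite{Wu} involves five free rates: two for message splitting, two for Marton's binning and one for compression. They are eliminated at the end. Below, every codebook size is given by a formula at the outset, and the only manipulation of \eqref{eq:region} is to write three inequalities as one maximum.

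The elimination also leaves a case open. The constraints (13), (15a) and (16a) of \cite{Wu} force $J<a_1+a_2$, which is not a hypothesis of the theorem. Pmfs that violate it need a separate argument with other auxiliaries. Our code has no such case: when $J$ is large, most clouds are simply empty.

Finally, \cite{Wu} invokes the covering, mutual covering, Markov and packing lemmas. Here Lemma~\ref{lem:select} replaces the first three. It also removes the dependence between the chosen codewords and their competitors, so that decoding is analysed by a plain union bound. The only coding theorem that we quote is Shannon's, for the closing phase.

\section{Coding scheme for partially cooperative RBCs}\label{sec:partial}

\subsection{Two elementary lemmas}
Given a pmf $P_{VW_1W_2}$, define the weight
\[
\rho=\frac{P_{W_1W_2|V}}{P_{W_1|V}P_{W_2|V}}.
\]
Throughout, an undefined weight is read as $0$. Each of the following experiments produces $V\sim P_V$, two lists $W_k(1),\dots,W_k(N_k)$, and a pair of indices $(i_1,i_2)$.
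\begin{itemize}
\item \emph{Actual:} Given $V$, all entries are independent, with $W_k(i)\sim P_{W_k|V}$. The pair $(i_1,i_2)$ is chosen with probability proportional to $\rho(V,W_1(i_1),W_2(i_2))$, or uniformly if all these weights vanish.
\item \emph{Ideal:} The pair $(i_1,i_2)$ is uniform and independent of $V$. The two chosen entries are drawn jointly from $P_{W_1W_2|V}$. All other entries are drawn independently, as before.
\end{itemize}

\begin{Lemma}\label{lem:select}
For $\tau>0$, let $\eta$ be the probability that $\rho>\tau$ under $P_{VW_1W_2}$. The total variation distance between the two experiments is at most $\sqrt{2\eta+\tau/(N_1N_2)}$.
\end{Lemma}
\begin{IEEEproof}
Let $\mu$ be the actual pmf of $V$ and the lists, and take expectations under $\mu$. Let $S$ be the mean of the $N=N_1N_2$ weights $\rho_{i_1i_2}$. The ideal pmf is $\mu\rho_{i_1i_2}/N$, and where $S>0$ the actual pmf is $\mu\rho_{i_1i_2}/(NS)$. So the distance equals $\E(1-S)^+$.

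Averaging a weight over either of its two entries gives $1$. Hence each weight has expectation $1$, and so does the product of any two weights with different index pairs. Obtain $S'\le S$ by replacing every weight above $\tau$ with $0$. Then $\E S'=1-\eta$ and $\E S'^2\le1+\tau/N$. Therefore
\[
\E(1-S)^+\le\sqrt{\E(1-S')^2}\le\sqrt{2\eta+\tau/N}.
\]
\end{IEEEproof}

\begin{Lemma}\label{lem:typ}
Let $Q>0$ on the support of $P$, and let $\kappa=\E_P|\log(P/Q)|$. A tuple of words drawn from $Q^n$ is typical for $P$ with probability at most $2^{-n(D(P\|Q)-\kappa\varepsilon)}$.
\end{Lemma}
\begin{IEEEproof}
On the typical set, $\log(P^n/Q^n)=n\sum\pi\log(P/Q)\ge n(D(P\|Q)-\kappa\varepsilon)$. Sum the resulting bound on $Q^n$ over that set.
\end{IEEEproof}

\subsection{The scheme}
Fix a nonzero triple satisfying \eqref{eq:region}, and put
\[
T=\max\{R_0,\ A_1-a_1,\ A_2-a_2\}.
\]
The three bounds \eqref{eq:s1}--\eqref{eq:s3} say exactly that
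\begin{equation}\label{eq:one}
R_0+R_1+R_2+T+J\le A_1+A_2.
\end{equation}
Since the capacity region is closed, we may first multiply the triple by a factor slightly below $1$. Then there is a $\delta>0$ such that \eqref{eq:one} holds with slack $3\delta$, and $R_0+R_k+\delta\le A_k$ whenever $A_k>0$.

\subsubsection{Code construction}
In each block, the messages $m_0,m_1,m_2$ range over sets $\set M_r$ of size $\lceil2^{nR_r}\rceil$, $r=0,1,2$. Let
\[
K=\lceil2^{n(T-R_0)}\rceil,\qquad N_k=\lceil2^{n(A_k-R_0-R_k-\delta)}\rceil.
\]
A \emph{cloud} is a pair in $\set M_0\times[K]$. A \emph{label} for Receiver $k$ is a triple in $\set M_0\times\set M_k\times[N_k]$. Let $C\ge2^{nT}$ be the number of clouds and $\Lambda_k$ the number of labels. The slack in \eqref{eq:one} gives
\begin{equation}\label{eq:enough}
N_1N_2/K\ge\tfrac12\,2^{n(J+\delta)}.
\end{equation}
If $A_k>0$, then the choice of $N_k$ and the bound $T\ge A_k-a_k$ give
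\begin{equation}\label{eq:few}
\Lambda_k\le8\cdot2^{n(A_k-\delta)},\qquad \Lambda_k/C\le8\cdot2^{n(a_k-\delta)}.
\end{equation}
If $A_k=0$, then $\Lambda_k=1$. Receiver $k$ then knows its label in advance, and we omit its decoding step. Finally, let
\begin{equation}\label{eq:L}
L=\lfloor2^{nF}\rfloor,\qquad L'=\lceil2^{n(G+\delta/2)}\rceil.
\end{equation}

A \emph{state} is a pair consisting of a cloud and an index in $[L]$, so there are $CL$ states. For every block and every state $s$, draw the following objects, each independently given the objects it is conditioned on.
\begin{itemize}
\item[(i)] A relay word $\mathbf x_1(s)\sim P_{X_1}^n$.
\item[(ii)] For each cloud $c$, a centre $\mathbf u_0(s,c)\sim P^n_{U_0|X_1}$ given $\mathbf x_1(s)$.
\item[(iii)] For each $k$ and each label $t=(m_0,m_k,i)$, an \emph{attachment} $c_k(s,t)$, uniform on $\{m_0\}\times[K]$. Then a satellite $\mathbf u_k(s,t)\sim P^n_{U_k|U_0X_1}$ given $\mathbf u_0(s,c_k(s,t))$ and $\mathbf x_1(s)$.
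\item[(iv)] For each cloud $c$ and each $(l,j)\in[L]\times[L']$, a description $\hat{\mathbf y}_1(s,c,l,j)\sim P^n_{\hat Y_1|U_0X_1}$ given $\mathbf u_0(s,c)$ and $\mathbf x_1(s)$.
\end{itemize}

\subsubsection{Encoding}
The transmitter and Receiver 1 enter the block with a state $s$, and Receiver 1 sends $\mathbf x_1(s)$. There are $N_1N_2$ pairs of labels $t_k=(m_0,m_k,i_k)$ that carry the current messages. The transmitter picks one with probability proportional to
\begin{equation}\label{eq:w1}
K\,\mathbf 1\{c_1(s,t_1)=c_2(s,t_2)\}\,
\frac{P^n_{U_1U_2|U_0X_1}}{P^n_{U_1|U_0X_1}P^n_{U_2|U_0X_1}}.
\end{equation}
The ratio is evaluated at the two satellites, their common centre and $\mathbf x_1(s)$. Here and below, the choice is uniform if all weights vanish. With $c=c_1(s,t_1)$, the transmitter applies $f$ letter by letter to $(\mathbf u_0(s,c),\mathbf u_1(s,t_1),\mathbf u_2(s,t_2))$ and sends the result.

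\subsubsection{Receiver 1's decoding}
Receiver 1 looks for a label $\tilde t$ such that
\[
\big(\mathbf x_1(s),\mathbf u_0(s,c_1(s,\tilde t)),\mathbf u_1(s,\tilde t),\mathbf y_1\big)
\]
is typical. If $\tilde t=t_1$, it learns $m_0$, $m_1$ and $c$. It then picks $(l,j)$ with probability proportional to
\begin{equation}\label{eq:w2}
P^n_{\hat Y_1|U_0X_1Y_1}\big/P^n_{\hat Y_1|U_0X_1},
\end{equation}
evaluated at $\hat{\mathbf y}_1(s,c,l,j)$, $\mathbf u_0(s,c)$, $\mathbf x_1(s)$ and $\mathbf y_1$. It feeds back $l$ at the end of the block. The state of the next block is $(c,l)$.

\subsubsection{Receiver 2's decoding}
Receiver 2 works backward, so it knows the next state $(c,l)$. Among the triples $(\tilde s,\tilde t,\tilde\jmath)$ with $c_2(\tilde s,\tilde t)=c$, it looks for one such that
\[
\big(\mathbf x_1(\tilde s),\mathbf u_0(\tilde s,c),\mathbf u_2(\tilde s,\tilde t),\hat{\mathbf y}_1(\tilde s,c,l,\tilde\jmath),\mathbf y_2\big)
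\]
is typical. If $(\tilde s,\tilde t)=(s,t_2)$, it learns $m_0$, $m_2$ and the state $s$, which it needs for the preceding block. Both decoders take the first typical candidate, or a default if there is none.

\begin{table*}[t]
\centering
\caption{Wrong candidates in the partially cooperative scheme}\label{tab:partial}
\begin{tabular}{clllll}
\toprule
Receiver & Candidate & Mean number $\le$ & Exponent & Pmf $Q$ of the tested tuple & $D(P\|Q)$\\
\midrule
1 & $\tilde t\ne t_1$, in cloud $c$ & $\Lambda_1/C$ & $a_1-\delta$ & $P_{X_1U_0Y_1}P_{U_1|U_0X_1}$ & $a_1$\\
1 & $\tilde t$ in another cloud & $\Lambda_1$ & $A_1-\delta$ & $P_{X_1Y_1}P_{U_0U_1|X_1}$ & $A_1$\\
\midrule
2 & $\tilde s=s$, $\tilde t\ne t_2$, $\tilde\jmath=j$ & $\Lambda_2/C$ & $a_2-\delta$ & $P_{X_1U_0\hat Y_1Y_2}P_{U_2|U_0X_1}$ & $a_2$\\
2 & $\tilde s=s$, $\tilde t\ne t_2$, $\tilde\jmath\ne j$ & $L'\Lambda_2/C$ & $a_2+G-\delta/2$ & $P_{X_1U_0Y_2}P_{\hat Y_1|U_0X_1}P_{U_2|U_0X_1}$ & $a_2+G$\\
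2 & $\tilde s\ne s$ & $CL\cdot L'\Lambda_2/C$ & $A_2+F+G-\delta/2$ & $P_{Y_2}P_{X_1U_0U_2}P_{\hat Y_1|U_0X_1}$ & $A_2+F+G$\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Error analysis}
\subsubsection{One block}
Fix $s$ and the messages. Suppose that Receiver 1 uses the true $c$ in \eqref{eq:w2}, and that Receiver 2 is given the true $(c,l)$. We show that both decoders are correct with probability $1-o(1)$, uniformly in $s$ and the messages.

First apply Lemma~\ref{lem:select} at the transmitter. Let $V$ consist of all relay words and centres, and let each list entry be an attachment together with its satellite. Under the joint pmf, the two attachments are equal and uniform on $\{m_0\}\times[K]$, and the satellites are drawn from $P^n_{U_1U_2|U_0X_1}$. The marginals are those of (iii), and $\rho$ is \eqref{eq:w1}. Under the joint pmf, $\log(\rho/K)$ is a sum of $n$ i.i.d.\ terms of mean $J$. Take $\tau=K2^{n(J+\delta/2)}$. By the law of large numbers and \eqref{eq:enough}, the distance is $o(1)$. The rest of the block is generated by the same rule in both experiments, so we may pass to the ideal one.

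Next apply the lemma at Receiver 1, with $V=(c,\mathbf x_1(s),\mathbf u_0(s,c))$. The first list has a single entry, which consists of everything in (i)--(iii), the chosen labels and the channel outputs. The second list consists of the $LL'$ descriptions for $(s,c)$. Under the joint pmf, the description is drawn from $P^n_{\hat Y_1|U_0X_1Y_1}$. After the first step, $\mathbf y_1$ given $V$ has law $P^n_{Y_1|U_0X_1}$. So the marginal of the description is that of (iv), and $\rho$ is \eqref{eq:w2}. By \eqref{eq:FG}, $\log\rho$ is a sum of $n$ i.i.d.\ terms of mean $F+G$. With $\tau=2^{n(F+G+\delta/4)}$ and \eqref{eq:L}, the distance is again $o(1)$.

In the resulting ideal experiment, condition on all attachments and on $(t_1,t_2,l,j)$. The chosen words and the outputs are then exactly i.i.d.\ with the joint pmf of Theorem~\ref{thm:partial}. Every other word is drawn independently as in (i)--(iv). Hence the true tuples are typical with probability $1-o(1)$, and the tuple tested for a wrong candidate is i.i.d.\ with the pmf $Q$ in Table~\ref{tab:partial}.

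It remains to count the wrong candidates. The attachments other than those of $(s,t_1)$ and $(s,t_2)$ are uniform and independent of $c$. So in each state, the mean number of unchosen labels of Receiver $k$ in cloud $c$ is at most $|\set M_k|N_k/K=\Lambda_k/C$. This gives the mean numbers in the table. By \eqref{eq:few} and \eqref{eq:L}, each is at most $16\cdot2^{ne}$, where $e$ is the listed exponent.

In the last column, $P$ is the pmf of the true tuple, and the values follow from the chain rule. For the last row it gives
\[
I(U_0,U_2,X_1;Y_2)+I(\hat Y_1;U_2,Y_2|U_0,X_1),
\]
which is $A_2+F+G$ by \eqref{eq:FG2}. In every row the divergence exceeds the exponent by at least $\delta/2$. For small $\varepsilon$, Lemma~\ref{lem:typ} and the union bound show that no wrong candidate is typical, with probability $1-o(1)$.

\subsubsection{All blocks}
Run $B$ blocks from a fixed initial state. If $A_2>0$, add a closing phase that conveys the final state to Receiver 2. Both senders know this state, which takes $CL=O(2^{n(T+F)})$ values. Since $I(X,X_1;Y_2)\ge A_2>0$, the channel from $(X,X_1)$ to $Y_2$ has positive capacity. By Shannon's theorem that all rates below capacity are achievable \cite[Ch.~3]{EGK}, $\gamma n$ uses suffice, for an integer $\gamma$ that does not depend on $B$.

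Consider the process in which both receivers are always supplied with the true values, as in the one-block analysis. The state entering a block is independent of that block's codebook and messages. So for fixed $B$, all decisions, including the closing one, are correct with probability $1-o(1)$. On this event the real system follows the same process, by forward induction at Receiver 1 and backward induction at Receiver 2.

The feedback takes at most $L^B\le2^{nBR_{\mathrm{fb},1}}$ values. Some realization of the codebooks and of the randomness used for the selections does as well as the average, and so gives a deterministic code. Other blocklengths are reached by adding fewer than $B+\gamma$ idle uses. Thus $\frac{B}{B+\gamma}(R_0,R_1,R_2)$ lies in the capacity region. Letting $B\to\infty$ proves Theorem~\ref{thm:partial}.

\section{Coding scheme for fully cooperative RBCs}\label{sec:full}

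\begin{table*}[t]
\centering
\caption{Wrong candidates at Receiver 1 in the fully cooperative scheme, with $Z=(X_1,X_2)$}\label{tab:full}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lllll}
\toprule
Candidate & Mean number $\le$ & Exponent & Pmf $Q$ of the tested tuple & $D(P\|Q)$\\
\midrule
$\tilde s=s$, $\tilde t\ne t_1$ in cloud $c$, $\tilde\jmath=j_2$ & $\Lambda_1/C$ & $a_1-\delta$ & $P_{ZU_0\hat Y_2Y_1}P_{U_1|U_0Z}$ & $a_1$\\
$\tilde s=s$, $\tilde t\ne t_1$ in cloud $c$, $\tilde\jmath\ne j_2$ & $L_2'\Lambda_1/C$ & $a_1+G_2-\delta/2$ & $P_{ZU_0Y_1}P_{\hat Y_2|X_2}P_{U_1|U_0Z}$ & $a_1+I(\hat Y_2;U_0,X_1,Y_1|X_2)$\\
$\tilde s=s$, another cloud, $\tilde\jmath=j_2$ & $\Lambda_1$ & $A_1-\delta$ & $P_{Z\hat Y_2Y_1}P_{U_0U_1|Z}$ & $E_1$\\
$\tilde s=s$, another cloud, $\tilde\jmath\ne j_2$ & $L_2'\Lambda_1$ & $A_1+G_2-\delta/2$ & $P_{ZY_1}P_{\hat Y_2|X_2}P_{U_0U_1|Z}$ & $E_1+G_2$\\
$\tilde s\ne s$ & $L_2L_2'\Lambda_1$ & $A_1+F_2+G_2-\delta/2$ & $P_{X_1Y_1}P_{X_2\hat Y_2}P_{U_0U_1|Z}$ & $E_1+G_2+I(X_2;Y_1|X_1)$\\
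\bottomrule
\end{tabular}
\end{table*}

The choice of $T,\delta,K,N_1,N_2$ used only the form of \eqref{eq:region}. We keep it, together with \eqref{eq:enough}, \eqref{eq:few} and the convention for $A_k=0$.

\subsubsection{Code construction}
Define $L_k,L_k'$ from $F_k,G_k$ as in \eqref{eq:L}. A state is now a pair $s=(s_1,s_2)\in[L_1]\times[L_2]$. For each block, each $k$ and each $s_k$, draw $\mathbf x_k(s_k)\sim P^n_{X_k}$. Given this word, draw descriptions $\hat{\mathbf y}_k(s_k,l,j)\sim P^n_{\hat Y_k|X_k}$ for $(l,j)\in[L_k]\times[L_k']$. For each $s$, carry out (ii) and (iii) with $(X_1,X_2)$ in place of $X_1$ and $(\mathbf x_1(s_1),\mathbf x_2(s_2))$ in place of $\mathbf x_1(s)$.

\subsubsection{Encoding}
The transmitter knows $s$ and uses \eqref{eq:w1} with the same substitution. Receiver $k$ knows $s_k$ and sends $\mathbf x_k(s_k)$. It then picks $(l_k,j_k)$ with weights $P^n_{\hat Y_k|X_kY_k}/P^n_{\hat Y_k|X_k}$ and feeds back $l_k$. The next state is $(l_1,l_2)$.

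\subsubsection{Decoding}
Both receivers work backward, and by symmetry we treat Receiver 1. It knows $s_1$ and $l_2$. It looks for a state $\tilde s=(s_1,\tilde s_2)$, a label $\tilde t$ and an index $\tilde\jmath$ such that
\begin{multline*}
\big(\mathbf x_1(s_1),\mathbf x_2(\tilde s_2),\mathbf u_0(\tilde s,c_1(\tilde s,\tilde t)),\\
\mathbf u_1(\tilde s,\tilde t),\hat{\mathbf y}_2(\tilde s_2,l_2,\tilde\jmath),\mathbf y_1\big)
\end{multline*}
is typical. It is correct if $(\tilde s,\tilde t)=(s,t_1)$.

\subsubsection{Error analysis}
Apply Lemma~\ref{lem:select} at the transmitter as before. Then apply it for $k=1$ and $k=2$ in turn, with $V=\mathbf x_k(s_k)$ and with everything generated so far as the single entry of the first list. The log-weights have mean $F_k+G_k$ per letter, so each step costs $o(1)$.

In the ideal experiment the chosen words and the outputs are i.i.d.\ with the pmf of Theorem~\ref{thm:full}. The wrong candidates are listed in Table~\ref{tab:full}, whose last row uses the independence of $X_1$ and $X_2$. We have $I(\hat Y_2;U_0,X_1,Y_1|X_2)\ge G_2$, $A_1\le E_1$, and
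\begin{equation}\label{eq:last}
A_1+F_2\le E_1+I(X_2;Y_1|X_1).
\end{equation}
So every divergence again exceeds its exponent by at least $\delta/2$, and the block error probability is $o(1)$.

For the closing phase, data processing gives $I(U_0,U_1;\hat Y_2|X_1,X_2,Y_1)\le F_2$. With \eqref{eq:last}, this yields
\[
A_1\le I(U_0,U_1,X_2;Y_1|X_1)\le I(X,X_2;Y_1|X_1).
\]
If $A_1>0$, the channel from $(X,X_2)$ to $Y_1$ therefore has positive capacity for some fixed letter $x_1$. The transmitter and Receiver 2 use it to send the final $l_2$, which both know, in $O(n)$ uses. A second phase sends the final $l_1$ if $A_2>0$. Link $k$ carries at most $L_k^B\le2^{nBR_{\mathrm{fb},k}}$ feedback values. Backward induction, derandomization and the limit $B\to\infty$ are as in Section~\ref{sec:partial}. This proves Theorem~\ref{thm:full}.

\section{Conclusion}\label{sec:conclusion}
We have proved Wu's inner bound for partially cooperative RBCs and his compress-forward bound for fully cooperative RBCs, both with Wyner--Ziv feedback rates. Once satellites are attached to clouds at random, the five inequalities can be read directly from the code. Two say that each receiver has at least as many labels as message pairs. The other three say that the transmitter can find two matching satellites in one cloud.

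\end{document}
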